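# A Short Convergence Proof for Distributed Primal Decomposition over Random Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the Distributed Primal Decomposition algorithm of Camisa, Farina, Notarnicola and Notarstefano, which solves convex problems with compact local sets and a strictly feasible coupling constraint. At each iteration, edges of a connected graph are activated with fixed positive probabilities, independently of the current iterates. For a large enough penalty and non-summable, square-summable step-sizes, these authors showed that, almost surely, the penalized cost tends to the optimal cost and every limit point of the solution estimates is optimal. We give a short, self-contained proof of this theorem. One optimality inequality shows that the cost error is summable against the step-sizes, and that it grows by at most a multiple of the step-size per iteration. Squaring the growth bound then gives convergence. The proof uses no problem reformulation, no block subgradient method and no martingale convergence theorem.**

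## I. Introduction

In constraint-coupled optimization, the agents of a network have private costs and private variables, but draw on a shared resource. Primal decomposition gives each agent a share of the resource and moves the shares toward the agents that value them most. Camisa, Farina, Notarnicola and Notarstefano [1] proposed such a scheme for random time-varying graphs, building on the fixed-graph algorithm in [2]. Their main result [1, Theorem 3.4] asserts almost sure cost convergence and primal recovery without averaging.

The analysis is sketched in [1] and completed in [3], which contains the only full proof we know of. There, the problem is replaced by a relaxed problem, then by a master problem, and then by an unconstrained problem in edge variables. The algorithm is identified with a randomized block subgradient method for the last of these. Convergence of that method is obtained from a supermartingale theorem and a further argument, both taken from [4, Propositions 8.2.10 and 8.2.13]. Finally, the conclusion is carried back to the original problem.

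Our proof draws on two other lines of work. In [5] and [6], random coordinate descent for smooth resource allocation is analyzed in the norm given by the pseudoinverse of the expected Laplacian. We run the usual subgradient estimate in this norm. In [7], convergence of a nonnegative sequence to zero is deduced from weighted summability and small increments, and [8, Lemma A.6] gives a stochastic version. We use a one-sided form of this principle and prove it by squaring. This is a discrete counterpart of differentiating a power of a function, a device used for variants of Barbălat's lemma [9], [10].

The contribution of this paper is to show that these ideas prove the whole theorem directly on the iterates of the algorithm. We test the optimality inequality of the local problems at two points: an optimal solution and the previous iterate. The first test makes the three reformulations and the block method unnecessary. The second makes martingale theory unnecessary, because it lets us conclude without showing that the allocations converge, or even that they stay bounded. The argument covers the communication models of both [1] and [3].

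Section II presents the problem and its optimality conditions. Section III states the algorithm and the theorem, and Section IV contains the proof. Section V gives an example on the role of independence in the communication model.

## II. Optimization Set-up and Preliminaries

This section fixes the problem and spells out what is meant by a Lagrange multiplier.

### A. Constraint-Coupled Optimization

A network of $N$ agents has to solve

$$
\begin{aligned}
\min_{\mathbf x_1,\dots,\mathbf x_N}\ & \sum_{i=1}^N f_i(\mathbf x_i)\\
\text{subj. to }\ & \sum_{i=1}^N \mathbf g_i(\mathbf x_i)\le \mathbf 0,\qquad \mathbf x_i\in X_i,\quad i\in\{1,\dots,N\},
\end{aligned}
\tag{1}
$$

with $X_i\subset\mathbb R^{n_i}$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $\mathbf g_i:\mathbb R^{n_i}\to\mathbb R^S$. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. The hypotheses on the data are those of [1].

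*Assumption 2.1:* Every $X_i$ is non-empty, compact and convex. Every $f_i$ and every component of every $\mathbf g_i$ is convex. □

*Assumption 2.2:* Some point of $X_1\times\dots\times X_N$ satisfies all $S$ coupling constraints strictly. □

Real-valued convex functions on $\mathbb R^{n_i}$ are continuous, so (1) has an optimal solution $(\mathbf x_1^\star,\dots,\mathbf x_N^\star)$. We denote its cost by $f^\star$. A *Lagrange multiplier* of (1) is a vector $\boldsymbol\mu^\star\ge\mathbf 0$ such that

$$
f^\star\le\sum_{i=1}^N f_i(\mathbf x_i)+\boldsymbol\mu^{\star\top}\sum_{i=1}^N\mathbf g_i(\mathbf x_i)
\qquad\text{for all }\mathbf x_1\in X_1,\dots,\mathbf x_N\in X_N.
\tag{2}
$$

Assumption 2.2 (Slater's condition) serves only to ensure that such a vector exists.

### B. Relaxed Local Problems

Given a penalty $M>0$ and an allocation $\mathbf y_i\in\mathbb R^S$, the local problem of agent $i$ is

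$$
\begin{aligned}
\min_{\mathbf x_i,\rho_i}\ & f_i(\mathbf x_i)+M\rho_i\\
\text{subj. to }\ & \mathbf g_i(\mathbf x_i)\le\mathbf y_i+\rho_i\mathbf 1,\qquad \mathbf x_i\in X_i,\quad\rho_i\ge0 .
\end{aligned}
\tag{3}
$$

A pair $((\mathbf x_i,\rho_i),\boldsymbol\mu_i)$ is *primal-dual optimal* when $(\mathbf x_i,\rho_i)$ is feasible, $\boldsymbol\mu_i\ge\mathbf 0$, and the primal cost does not exceed the dual cost. The last condition reads

$$
f_i(\mathbf x_i)+M\rho_i\le f_i(\mathbf x')+M\rho'+\boldsymbol\mu_i^\top\big(\mathbf g_i(\mathbf x')-\rho'\mathbf 1-\mathbf y_i\big)
\qquad\text{for all }\mathbf x'\in X_i,\ \rho'\ge0 .
\tag{4}
$$

Problem (3) is convex, has compact sublevel sets, and satisfies Slater's condition (take $\rho_i$ large). Hence such a pair exists for every $\mathbf y_i$, and the algorithm below is well defined.

## III. Distributed Primal Decomposition

We now describe the network and the algorithm of [1], and state the theorem.

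### A. Random Time-Varying Communication Model

Let $\mathcal G_u=(\{1,\dots,N\},\mathcal E_u)$ be a connected undirected graph. At iteration $t$ the agents first compute, and then communicate over a random set of undirected edges $\mathcal E^t\subseteq\mathcal E_u$. We write $\mathcal N_i^t$ for the neighbors of $i$ in $\mathcal E^t$.

*Assumption 3.1:* Each edge $(i,j)\in\mathcal E_u$ belongs to $\mathcal E^t$ with a probability $\pi_{ij}>0$ that does not depend on $t$. The set $\mathcal E^t$ is independent of the collection of allocations and multipliers that the agents hold before communicating at iteration $t$. □

In [1], an integer $b\ge1$ is drawn with probability $\nu_b$, and then $b$ of the $B$ undirected edges are chosen uniformly. This gives $\pi_{ij}=\sum_b b\,\nu_b/B>0$. In [3], the edges are activated independently of one another, with arbitrary positive probabilities. In both models the graph is drawn afresh at each iteration and plays no part in the preceding local computation, so Assumption 3.1 holds.

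### B. Distributed Algorithm Description

---

**Algorithm** Distributed Primal Decomposition [1]

**Initialization:** fix $\mathbf y_1^0,\dots,\mathbf y_N^0\in\mathbb R^S$ with $\sum_{i=1}^N\mathbf y_i^0=\mathbf 0$.

**Evolution:** for $t=0,1,\dots$, each agent $i$

1. computes a primal-dual optimal pair $((\mathbf x_i^t,\rho_i^t),\boldsymbol\mu_i^t)$ of (3) with $\mathbf y_i=\mathbf y_i^t$;
2. receives the multipliers of its current neighbors and sets

$$
\mathbf y_i^{t+1}=\mathbf y_i^t+\alpha^t\sum_{j\in\mathcal N_i^t}\big(\boldsymbol\mu_i^t-\boldsymbol\mu_j^t\big).
\tag{5}
$$

---

The pair in step 1 need not be unique, and any measurable choice consistent with Assumption 3.1 is allowed.

*Assumption 3.2:* The step-sizes $\alpha^t$ are nonnegative numbers with $\sum_{t}\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. □

*Theorem 3.3 ([1, Theorem 3.4], [3, Theorem II.5]):* Suppose that Assumptions 2.1, 2.2, 3.1 and 3.2 are satisfied, and that $M>\|\boldsymbol\mu^\star\|_1$ for a Lagrange multiplier $\boldsymbol\mu^\star$ of (1). Then, with probability one, the iterates of the algorithm have the following properties:

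(i) $\sum_{i=1}^N\big(f_i(\mathbf x_i^t)+M\rho_i^t\big)\to f^\star$;

(ii) all limit points of $\{(\mathbf x_1^t,\dots,\mathbf x_N^t)\}_{t\ge0}$ are feasible and optimal for (1). □

## IV. Algorithm Analysis

Throughout this section the hypotheses of Theorem 3.3 are in force. We first derive pathwise bounds on the cost error, then show that its weighted sum is finite, and then conclude.

Denote the cost error and the total relaxation by

$$
\Delta^t=\sum_{i=1}^N\big(f_i(\mathbf x_i^t)+M\rho_i^t\big)-f^\star,
\qquad
\rho^t=\sum_{i=1}^N\rho_i^t .
$$

Let $\mathbf y^t$ and $\boldsymbol\mu^t$ be the $N\times S$ matrices with rows $\mathbf y_i^t$ and $\boldsymbol\mu_i^t$. For two such matrices, set $\langle\mathbf u,\mathbf v\rangle=\sum_i\mathbf u_i^\top\mathbf v_i$. If $L^t$ is the Laplacian of the graph with edge set $\mathcal E^t$, then (5) becomes

$$
\mathbf y^{t+1}=\mathbf y^t+\alpha^tL^t\boldsymbol\mu^t .
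\tag{6}
$$

Since $\mathbf 1^\top L^t=\mathbf 0^\top$, we have $\sum_i\mathbf y_i^t=\mathbf 0$ for all $t$. Adding up the constraints of (3) therefore gives

$$
\sum_{i=1}^N\mathbf g_i(\mathbf x_i^t)\le\rho^t\mathbf 1 .
\tag{7}
$$

Finally, let $\mathbf y^\star$ have rows $\mathbf y_i^\star=\mathbf g_i(\mathbf x_i^\star)-\frac1N\sum_j\mathbf g_j(\mathbf x_j^\star)$. Then $\sum_i\mathbf y_i^\star=\mathbf 0$ and $\mathbf g_i(\mathbf x_i^\star)\le\mathbf y_i^\star$.

### A. Pathwise Bounds on the Cost Error

*Lemma 4.1:* There is a deterministic constant $C\ge0$ such that, for all $t$:

(a) $\|\boldsymbol\mu_i^t\|_1\le M$ for all $i$;

(b) $\Delta^t\le\langle\boldsymbol\mu^t,\mathbf y^\star-\mathbf y^t\rangle$;

(c) $\Delta^{t+1}\le\Delta^t+C\alpha^t$;

(d) $\Delta^t\ge(M-\|\boldsymbol\mu^\star\|_1)\,\rho^t\ge0$.

*Proof:* (a) Inequality (4) holds for arbitrarily large $\rho'$. Hence the coefficient of $\rho'$, which is $M-\|\boldsymbol\mu_i^t\|_1$, is nonnegative.

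(b) Write (4) at time $t$ with $(\mathbf x',\rho')=(\mathbf x_i^\star,0)$. Use $\mathbf g_i(\mathbf x_i^\star)\le\mathbf y_i^\star$ and $\boldsymbol\mu_i^t\ge\mathbf 0$, and sum over $i$.

(c) Write (4) at time $t+1$ with $(\mathbf x',\rho')=(\mathbf x_i^t,\rho_i^t)$. Using $\mathbf g_i(\mathbf x_i^t)-\rho_i^t\mathbf 1\le\mathbf y_i^t$ and $\boldsymbol\mu_i^{t+1}\ge\mathbf 0$, and summing over $i$, we get

$$
\Delta^{t+1}-\Delta^t\le\langle\boldsymbol\mu^{t+1},\mathbf y^t-\mathbf y^{t+1}\rangle=-\alpha^t\langle\boldsymbol\mu^{t+1},L^t\boldsymbol\mu^t\rangle .
$$

The last inner product is uniformly bounded, by (a) and because $L^t$ ranges over a finite set.

(d) By (2) and (7), $f^\star\le\sum_if_i(\mathbf x_i^t)+\|\boldsymbol\mu^\star\|_1\rho^t$. Add $M\rho^t$ to both sides and rearrange. ■

### B. Weighted Summability of the Cost Error

*Lemma 4.2:* Almost surely, $\sum_t\alpha^t\Delta^t<\infty$.

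*Proof:* The symmetric matrix $\bar L=\mathbb E[L^t]$ does not depend on $t$, and

$$
v^\top\bar Lv=\sum_{(i,j)\in\mathcal E_u,\ i<j}\pi_{ij}(v_i-v_j)^2 .
$$

As $\mathcal G_u$ is connected, $\bar L$ is positive semidefinite with kernel spanned by $\mathbf 1$. Its pseudoinverse $Q$ is thus symmetric positive semidefinite, and $\bar LQv=v$ whenever $\mathbf 1^\top v=0$. Set

$$
\mathbf d^t=\mathbf y^t-\mathbf y^\star,\qquad V^t=\langle Q\mathbf d^t,\mathbf d^t\rangle\ge0 .
$$

Each column of $\mathbf d^t$ sums to zero, so $\bar LQ\mathbf d^t=\mathbf d^t$. By Lemma 4.1(a), $\langle QL^t\boldsymbol\mu^t,L^t\boldsymbol\mu^t\rangle$ is bounded by a deterministic constant $K$. Expanding $V^{t+1}$ by means of (6) yields

$$
V^{t+1}\le V^t+2\alpha^t\langle Q\mathbf d^t,L^t\boldsymbol\mu^t\rangle+K(\alpha^t)^2 .
\tag{8}
$$

For each fixed $t$, the variables $\boldsymbol\mu^t$, $\mathbf d^t$ and $\Delta^t$ are bounded, by (6) and Lemma 4.1, so we may take expectations. Since $L^t$ is independent of $(\mathbf d^t,\boldsymbol\mu^t)$,

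$$
\mathbb E\langle Q\mathbf d^t,L^t\boldsymbol\mu^t\rangle
=\mathbb E\langle Q\mathbf d^t,\bar L\boldsymbol\mu^t\rangle
=\mathbb E\langle\mathbf d^t,\boldsymbol\mu^t\rangle
\le-\mathbb E[\Delta^t],
$$

where the inequality is Lemma 4.1(b). Take expectations in (8) and sum over $t$. Since $V^t\ge0$ and $\Delta^t\ge0$, telescoping and monotone convergence give

$$
2\,\mathbb E\Big[\sum_{t=0}^\infty\alpha^t\Delta^t\Big]\le V^0+K\sum_{t=0}^\infty(\alpha^t)^2<\infty .
$$

A nonnegative random variable with finite mean is almost surely finite. ■

### C. Proof of Theorem 3.3

Fix an outcome for which $\sum_t\alpha^t\Delta^t<\infty$. By Lemma 4.2, almost every outcome is of this kind.

(i) Since $\Delta^t\ge0$ and $\sum_t\alpha^t=\infty$, we have $\liminf_t\Delta^t=0$. Both sides of Lemma 4.1(c) are nonnegative, so squaring gives

$$
(\Delta^{t+1})^2\le(\Delta^t)^2+2C\alpha^t\Delta^t+C^2(\alpha^t)^2 .
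$$

Therefore, for every $s$,

$$
\limsup_{t\to\infty}\,(\Delta^t)^2\le(\Delta^s)^2+\sum_{k=s}^\infty\big(2C\alpha^k\Delta^k+C^2(\alpha^k)^2\big).
$$

The sum is the tail of a convergent series. Letting $s\to\infty$ along a subsequence on which $\Delta^s\to0$, we obtain $\Delta^t\to0$.

(ii) By (i) and Lemma 4.1(d), $\rho^t\to0$, and hence $\sum_if_i(\mathbf x_i^t)\to f^\star$. Let $(\hat{\mathbf x}_1,\dots,\hat{\mathbf x}_N)$ be a limit point of the solution estimates. Each $X_i$ is closed, so $\hat{\mathbf x}_i\in X_i$. By continuity, $\sum_if_i(\hat{\mathbf x}_i)=f^\star$, and (7) gives $\sum_i\mathbf g_i(\hat{\mathbf x}_i)\le\mathbf 0$. The limit point is thus feasible and optimal for (1). ■

## V. Example

Assumption 3.1 makes explicit that the multipliers are chosen without knowledge of the current graph. This is implicit in the order of the steps in [1]. It is also used in [3], where the subgradient is held fixed in a conditional expectation. The following example, which is not needed for the proof, shows that the theorem must be read in this way.

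Let $\mathcal G_u$ be the path $1$–$2$–$3$, and activate one of its two edges, uniformly at random, at each iteration. Take $S=1$, $M=2$, $X_i=[-1,1]$, $g_i(x)=x$, $y_i^0=0$, and

$$
f_1(x)=0,\qquad f_2(x)=\max\{0,-x\},\qquad f_3(x)=-x .
$$

Assumptions 2.1 and 2.2 hold. The feasible point $(-1,0,1)$ minimizes each $f_i$ over $X_i$, so $f^\star=-1$ and $\mu^\star=0$ is a multiplier.

At $y_i=0$, the choice $(x_i,\rho_i)=(0,0)$ satisfies (4) with $\mu_1=0$, $\mu_3=1$ and any $\mu_2\in[0,1]$. If agent 2 could see the active edge in advance, it could always pick the same multiplier as its active neighbor. The allocations would then never move, and the cost would remain at $0>f^\star$.

## VI. Conclusions

We gave a direct proof of the convergence theorem of [1], under its original hypotheses and for a class of random graphs that includes those of [1] and [3]. The optimality inequality of the local problems bounds the multipliers, the cost error and the growth of that error. A telescoping sum in expectation and a squared growth bound then give almost sure cost convergence, and primal recovery follows by continuity.
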